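# How Memory Drives Lion Along the Set of Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

For a smooth update rule, fast-decaying memory changes an optimizer's trajectory by $O(h)$ on a finite time horizon, where $h$ is the learning rate. Cattaneo and Shigida computed this change and found, for a smoothed version of Lion, a correction term that vanishes as the smoothing is removed. We ask whether memory is negligible for Lion itself, and show that it is not, even in full-batch least squares. Without memory and weight decay, Lion is sign descent, which we prove ends in an exact two-cycle on every least-squares problem. In contrast, for any momentum parameters $0<\rho_1\le\rho_2<1$ there is an open set of design matrices on which Lion fits the data and then travels along the set of minimizers forever. This happens for all small $h$ and all initializations outside an arbitrarily thin wedge, at a speed that can be arbitrarily close to the largest a sign method allows. With small weight decay $\lambda$, the same mechanism carries the weights to nearly $1/\lambda$, while sign descent stays bounded uniformly in $\lambda$ for generic targets.

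## 1 Introduction

Optimizers with momentum are often understood through their memoryless counterparts. The parameters move little while the optimizer remembers a gradient, so one expects past iterates to be replaceable by the current one. Cattaneo and Shigida [3] made this precise for smooth update rules: over $\lfloor T/h\rfloor$ steps, memory amounts to an explicit correction of order $h$, up to an error of order $h^2$. We examine what happens when the update is an exact sign.

The algorithms in this article have the form

$$
\theta^{(n+1)}=(1-h\lambda)\theta^{(n)}-h\,s^{(n)},\qquad 
s^{(n)}=\operatorname{sign}\Big(\sum_{k=0}^n\kappa_k\nabla\mathcal L(\theta^{(n-k)})\Big).\tag{1}
$$

Here $\mathcal L$ is the loss, $h>0$ is the learning rate, $\lambda\in[0,1/h]$ is the weight decay, and the weights $\kappa_k\ge0$ sum to one. The sign acts component-wise, with $\operatorname{sign}(0)=0$. Starting the sum at the first iterate corresponds to the usual zero initialization of momentum.

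**Example 1.1 (Sign descent).** The weights $\kappa_0=1$ and $\kappa_k=0$ for $k\ge1$ give the memoryless algorithm. We denote its iterates by $\tilde\theta^{(n)}$, and always take $\tilde\theta^{(0)}=\theta^{(0)}$.

**Example 1.2 (Lion [7] and Signum [2]).** For $0<\rho_1\le\rho_2<1$, Lion has weights
$$\kappa_0=1-\rho_1,\qquad \kappa_k=\rho_1(1-\rho_2)\rho_2^{k-1}\quad(k\ge1).$$
The defaults are $(\rho_1,\rho_2)=(0.9,0.99)$. Signum is the case $\rho_1=\rho_2$.

**Example 1.3 (One remembered gradient).** Take $\kappa_0=1-\rho$ and $\kappa_1=\rho$, where $0<\rho<1/2$ may be arbitrarily small.

To analyze Lion, [3] replaces $\operatorname{sign}(x)$ by $x/\sqrt{x^2+\varepsilon}$. The correction to the $i$th component of the update is then proportional to
$$h\,\frac{\rho_1}{1-\rho_2}\,\frac{\varepsilon}{(|\nabla_i\mathcal L|^2+\varepsilon)^{3/2}} .$$
Wherever $\nabla_i\mathcal L\ne0$, this tends to zero with $\varepsilon$, unlike the corresponding term for AdamW. This raises a question: *does Lion itself follow sign descent as $h\to0$?*

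We answer it for least squares. The two algorithms produce nearly the same training residuals, so the answer is yes when the minimizer is unique and weight decay is small. For overparameterized problems the answer is no in general, and the discrepancy can be almost as large as the length of the steps permits. Both algorithms end up oscillating within $O(h)$ of the minimizers. Without memory, each step eventually undoes the previous one. With memory, the oscillation can have a net displacement of order $h$ per step. Thus the limits $\varepsilon\to0$ and $h\to0$ cannot be exchanged. The theorems of [3], which fix $\varepsilon>0$, are not contradicted.

Section 2 exhibits the mechanism in an explicit example. Section 3 states the two main theorems, and Section 4 applies them to Lion. Section 5 gives further consequences, and Section 6 discusses limitations. Earlier work is reviewed in Appendix A.

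### 1.1 Notation

The norm $\|\cdot\|$ is Euclidean and $\mathbf 1$ is the all-ones vector. Except in Section 5.2, the loss is
$$\mathcal L(\theta)=\tfrac12\|X\theta-y\|^2,$$
where $X\ne0$ has columns $x_1,\dots,x_d$. Projecting $y$ onto the range of $X$ does not change the gradient, so we assume that $y$ lies in this range.

Put $\alpha=1-h\lambda$ and $D_n=h\sum_{k=0}^{n-1}\alpha^k$. Thus $D_n=nh$ if $\lambda=0$, and $D_n=(1-\alpha^n)/\lambda$ otherwise. Every algorithm of the form (1) satisfies
$$\|\theta^{(n)}-\alpha^n\theta^{(0)}\|_\infty\le D_n.\tag{2}$$

For a sequence $\xi_n$ we write $\bar\xi_n=W_n^{-1}\sum_{k=0}^n\kappa_k\xi_{n-k}$, where $W_n=\sum_{k=0}^n\kappa_k$. In terms of the rescaled residual $z_n=(X\theta^{(n)}-y)/h$, iteration (1) gives
$$
z_{n+1}=z_n-Xs^{(n)}+f_n,\qquad s^{(n)}=\operatorname{sign}(X^{\mathsf T}\bar z_n),\qquad f_n=-\lambda(y+hz_n).\tag{3}
$$

## 2 Building Intuition: Memory Propels a Ring

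Fix $p\ge3$, read indices modulo $p$, and let $e_0,\dots,e_{p-1}$ be the standard basis of $\mathbb R^p$. Consider
$$\mathcal L(\theta)=\frac12\sum_{i=0}^{p-1}(\theta_i-\theta_{i-1})^2 .\tag{4}$$
This is least squares with $y=0$ and columns $a_i=e_{i+1}-e_i$. The columns sum to zero and span $V=\mathbf 1^\perp$. The minimizers form the line $\mathbb R\mathbf 1$.

We look for a motion in which one coordinate steps up, all the others step down, and the exceptional coordinate travels around the ring. Define
$$
\sigma_i^{(n)}=\begin{cases}-1,&n\equiv i,\\+1,&\text{otherwise,}\end{cases}
\qquad q_n=2e_n-\frac2p\mathbf 1\in V.
$$
Then
$$q_{n+1}=q_n-\sum_i\sigma_i^{(n)}a_i,\tag{5}$$
so the signs $\sigma^{(n)}$ move the residual around the cycle $q_n$.

Along this cycle, starting at time $n=i$, coordinate $i$ sees the gradients $\langle a_i,q_n\rangle=-2,\,2,\,0,\dots,0$, repeated periodically. To follow the pattern, it must keep stepping down while its gradient is zero. Memory makes it do so, because the most recent nonzero gradient was positive.

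Suppose the weights are nonincreasing and
$$\Delta:=\min_{0\le k\le p-2}(\kappa_k-\kappa_{k+1})>0.\tag{6}$$

**Lemma 2.1.** *For $n\ge0$ and $0\le i\le p-1$,*
$$\sigma_i^{(n)}\sum_{k=0}^n\kappa_k\langle a_i,q_{n-k}\rangle\ge2\Delta,$$
*unless $n<i\le p-2$. In that case the sum is zero and $\sigma^{(n)}_i=1$.*

*Proof.* The exceptional case is exactly the one in which $\langle a_i,q_m\rangle=0$ for all $0\le m\le n$. Otherwise, the most recent nonzero value is $2\sigma_i^{(n)}$, and it occurs at a lag $k\le p-2$. The nonzero values alternate between $2$ and $-2$, and their weights are nonincreasing in the lag. The left-hand side is therefore at least $2(\kappa_k-\kappa_{k+1})$. ∎

A small offset settles the exceptional case. Call $\delta\in V$ *admissible* if $\|\delta\|<\Delta/2$ and $\langle a_i,\delta\rangle>0$ for $0\le i\le p-2$. The second condition says that the entries of $\delta$ increase, so admissible vectors form a nonempty open subset of $V$.

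**Proposition 2.2.** *Run (1) on the loss (4) with $\lambda=0$ and $z_0=q_0+\delta$, where $\delta$ is admissible. Then, for all $n\ge0$, we have $z_n=q_n+\delta$, $s^{(n)}=\sigma^{(n)}$, and*
$$\theta^{(n+p)}=\theta^{(n)}-h(p-2)\mathbf 1 .$$

*Proof.* Suppose $z_m=q_m+\delta$ for $m\le n$. The offset adds $W_n\langle a_i,\delta\rangle$ to the sum in Lemma 2.1. This term has absolute value less than $\Delta$, and it is positive in the exceptional case. Hence $s^{(n)}=\sigma^{(n)}$, and (5) continues the induction. Summing the signs over one period gives the last formula. ∎

The loss stays of order $h^2$, while the iterates escape at speed $1-2/p$ in the time variable $nh$. The speed does not depend on how weak the memory is.

This example is special in two ways. It starts within $O(h)$ of the minimizers, and it uses the exact identity $\sum_ia_i=0$. The next section removes both restrictions and shows that nothing similar can occur without memory.

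## 3 General Theory: Sign Descent With and Without Memory

**Assumption 3.1 (Monotone memory).** The weights are nonnegative and nonincreasing, sum to one, and satisfy $\kappa_k\le C_\kappa\beta^k$ for some $C_\kappa$ and $\beta\in(0,1)$. Condition (6) holds for the integer $p\ge3$ under consideration.

Example 1.2 satisfies this for every $p$, since $\kappa_0-\kappa_1=1-\rho_1(2-\rho_2)\ge(1-\rho_2)^2$ and the later weights decrease geometrically. Example 1.3 satisfies it for $p=3$.

### 3.1 The Memoryless Iteration Stays Bounded

**Theorem 3.2 (No drift without memory).** *For every $X$ there is a constant $C=C(X)$ such that the following holds for all $y$, $\theta^{(0)}$ and $h$, with $S=\|\theta^{(0)}\|+\|y\|+h$.*

*(a) If $\lambda=0$, then $\tilde\theta^{(n+2)}=\tilde\theta^{(n)}$ for all $n\ge CS/h$, and $\sup_n\|\tilde\theta^{(n)}\|\le CS$.*

*(b) If $\lambda>0$ and $Ch<\min_i|\langle x_i,y\rangle|$, then $\sup_n\|\tilde\theta^{(n)}\|\le CS$.*

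The bound in (b) is independent of $\lambda$. Neither part assumes anything about the rank of $X$ or the arithmetic nature of its entries.

The proof is in Appendix B. It starts from the energy $\langle z_n,z_{n+1}\rangle$ used for symmetric threshold networks [8, 9]. Energy decrease alone is not sufficient here: the residuals need not lie in a discrete set, and a step may dissipate arbitrarily little. The main task is to rule out long sequences of such steps.

### 3.2 Memory Produces a Persistent Drift

**Theorem 3.3 (Drift caused by memory).** *Let Assumption 3.1 hold and fix $\chi\in(0,1)$. There are constants $\nu,C>0$ and a nonempty open set $\mathcal X\subset\mathbb R^{(p+1)\times(5p+4)}$ of matrices of full row rank with the following property.*

*Let $X\in\mathcal X$, put $E=\|X\theta^{(0)}-y\|$, and suppose that*
$$
\big|(X\theta^{(0)}-y)_{p+1}\big|\ge\chi E,\qquad h\le\nu E,\qquad\lambda(\|y\|+E)\le\nu.\tag{7}
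$$
*Then $\|X\theta^{(n)}-y\|\le Ch$ for all $n\ge CE/h$. Moreover, there is a sign $\varsigma\in\{\pm1\}$ such that*
$$
\boxed{\ \Big|\theta_i^{(n)}-\alpha^n\theta_i^{(0)}+\varsigma\Big(1-\frac2p\Big)D_n\Big|\le CE\quad\text{for all }n\ge0\text{ and }1\le i\le4p.\ }\tag{8}
$$

The set $\mathcal X$ does not depend on $h$, $\lambda$, $y$ or $\theta^{(0)}$. The first condition in (7) excludes only a thin wedge. For instance, if $\theta^{(0)}=0$ and $y$ is standard Gaussian, it holds with probability tending to one as $\chi\to0$. Taking $p=3$ gives problems with four samples and nineteen features. Taking $p$ large makes the drift approach the universal upper bound (2).

The proof is in Appendix C. We add three components to the ring:

- Small *control* columns keep the residual near the cycle despite perturbations of the data.
- A slowly decreasing residual acts as a *timer*. It keeps the ring inactive until the initial values of the other residuals have been erased.
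- A *trigger* fires when the timer runs out and places the residual near $\pm(q_0+\delta)$.

## 4 Application: Lion Need Not Follow Sign Descent

**Corollary 4.1.** *Consider Lion with any $0<\rho_1\le\rho_2<1$, and fix $p\ge3$ and $\chi\in(0,1)$. Let $X\in\mathcal X$, and let $y,\theta^{(0)},\lambda$ satisfy the first and third conditions in (7), with $E>0$. If $\lambda>0$, assume also that no column of $X$ is orthogonal to $y$. Put $S_0=\|\theta^{(0)}\|+\|y\|$. Then, for all sufficiently small $h$ and all $n$,*
$$
\Big(1-\frac2p\Big)D_n-CS_0\ \le\ \|\theta^{(n)}-\tilde\theta^{(n)}\|_\infty\ \le\ D_n+CS_0,
$$
*where $C$ does not depend on $h,\lambda,n,y$ or $\theta^{(0)}$.*

*Proof.* We have $E\le(\|X\|+1)S_0$, and $S\le2S_0$ for small $h$. Combine Theorem 3.2 with (8) for the lower bound, and with (2) for the upper bound. ∎

**Finite time horizons.** For $n=\lfloor T/h\rfloor$ and $h\to0$, $D_n$ tends to $T$ if $\lambda=0$, and to $(1-e^{-\lambda T})/\lambda$ otherwise. Once this limit exceeds a constant multiple of $S_0$, the distance between Lion and sign descent does not tend to zero with $h$. For AdamW with a fixed $\varepsilon>0$, the effect of memory on the same horizon is $O(h)$ by [3].

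**Weight decay.** Lion is known to approach the ball $\|\theta\|_\infty\le1/\lambda$ and to solve the problem constrained to it [6]. One might expect this radius to be irrelevant when the data can be fitted with much smaller weights. However, (8) gives
$$\liminf_{n\to\infty}|\theta_i^{(n)}|\ge\frac{1-2/p}{\lambda}-CE\qquad(1\le i\le4p),$$
whereas sign descent fits the same data with weights bounded independently of $\lambda$.

**Prediction.** Suppose $y=X\theta^\star$ and test inputs have identity second-moment matrix, so that the test error is $\|\theta-\theta^\star\|^2$. In the setting of Corollary 4.1, this error stays bounded for sign descent. For Lion it grows like $(nh)^2$ when $\lambda=0$, and reaches order $\lambda^{-2}$ when $\lambda>0$ is small. Both algorithms eventually have training loss $O(h^2)$.

## 5 Further Implications

### 5.1 Training Residuals Do Not Reveal the Drift

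**Proposition 5.1.** *For every $X$ and all weights satisfying Assumption 3.1, there is a constant $C$ such that, with $S$ as in Theorem 3.2, $\lambda S\le1/C$ implies*
$$\sup_{n\ge0}\|X(\theta^{(n)}-\tilde\theta^{(n)})\|\le C\sqrt{hS}.$$

The proof is in Appendix D. In particular, if $X$ has trivial kernel, the effect of memory vanishes as $h\to0$, uniformly in time. Non-uniqueness of the minimizer is therefore necessary for the separation in Corollary 4.1.

### 5.2 Softmax and Muon

Consider the cross-entropy of three logits for three equally frequent classes,
$$\mathcal L(\theta)=\log\sum_{i=0}^2e^{\theta_i}-\frac13\sum_{i=0}^2\theta_i .$$
It is invariant under translations along $\mathbf 1$, and its Hessian on $\mathbb R\mathbf 1$ is one ninth of the Hessian of (4) with $p=3$. Within $O(h)$ of this line, $9\nabla\mathcal L$ thus differs from the gradient of (4) by $O(h^2)$. In Proposition 2.2, every argument of a sign has absolute value at least $ch$, where $c>0$ depends only on $\delta$ and the weights. Hence, for small $h$, the same iterates form a trajectory for the cross-entropy. The logits diverge linearly while the predicted probabilities stay within $O(h)$ of the optimum.

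Muon [13] replaces the sign by the polar factor of a matrix. If the loss depends only on the diagonal of a square matrix, the momentum is diagonal, and its exact polar factor is its entrywise sign. Muon's Nesterov momentum with parameter $\beta$ corresponds to $(\rho_1,\rho_2)=(\beta^2,\beta)$. Theorems 3.2 and 3.3 therefore apply to Muon with exact orthogonalization on such least-squares losses.

## 6 Limitations and Future Directions

The set $\mathcal X$ is open but small, depends on the momentum parameters, and consists of badly conditioned matrices. Separated scales let us follow every trajectory from a distant initialization. They are not needed for the drift itself, since the nonzero Hessian eigenvalues of (4) are equal when $p=3$. We have not shown that drift is likely for Gaussian designs or neural networks, and we report no experiments.

The results concern full batches, a constant learning rate and the exact sign. It would be useful to know how much noise or smoothing destroys the drift, and whether Adam has a similar drift when $\sqrt\varepsilon\ll h$. We also do not know whether the condition on $y$ in Theorem 3.2(b) is necessary.

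## Appendix A. Related Literature

Our question comes from the memoryless approximation of [3]. It has since been extended to all orders, and to an exact representation, for heavy-ball momentum [4], and applied to mini-batch Adam [5]. Ma, Wu and E [15] relate adaptive methods with small steps to sign gradient flow. In these approximations the effect of memory vanishes with the learning rate. The constrained-optimization descriptions of Lion [6] and AdamW [18] concern optimality within a ball, and do not determine which minimizer inside it is selected.

Gonon, Muşat and Boumal [10] study constant-step sign and polar updates on quadratics. They describe the scalar two-cycle and show that momentum does not remove confinement to a lattice. The period-two theorem for finite symmetric threshold networks is due to Goles and Olivos [8], and the energy in Appendix B is adapted from that literature [9]. Theorem 3.2 treats arbitrary real least-squares problems, including singular ones, and allows weight decay.

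Rotating cycles of momentum methods appear in [11], where heavy ball cycles on non-quadratic strongly convex losses. Periodic gradient sequences can push Adam in the wrong direction [17, 12], but there the sequence is imposed by changing the loss at every step. Sign methods can also fail on stochastic or nonsmooth problems [14, 16], and their iterates can leave the span of the data [14]. Here the loss is a fixed quadratic, it is minimized to accuracy $O(h^2)$, and the optimizer generates the periodic gradients itself.

Drift along a manifold of minimizers is established for normalized gradient descent in [1] and for stochastic Adam in [19]. Those drifts are of order $h^2$ per step and come from varying curvature or from noise. The drift in Theorem 3.3 is of order $h$ per step and needs neither. We are not aware of an earlier result of this kind.

## Appendix B. Proof of Theorem 3.2

We drop the tildes. Constants in this appendix depend only on $X$. Let $A$, $c_X$ and $R$ be as in Lemma E.2, with $\tau=0$.

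Fix a small constant $c_0>0$. If $\lambda S\ge c_0$, the claimed bound follows from (2). Otherwise Lemma E.2 applies, and there is $n_1\le CS/h$ such that
$$\|z_n\|\le R,\qquad\|f_n\|\le\phi:=\lambda(\|y\|+hR)\le C\lambda S\qquad(n\ge n_1).$$
In case (a), $f_n=0$. In case (b), take the constant in the hypothesis to be at least $AR$. Then, for each $i$, the sign of $\langle x_i,f_n\rangle$ is the same for all $n\ge n_1$.

Put $\omega^{(n)}=s^{(n)}+s^{(n-1)}$ and call $n$ *irregular* if $\omega^{(n)}\ne0$. Since $s_i^{(n)}=\operatorname{sign}\langle x_i,z_n\rangle$,
$$Q_n:=\langle z_n,X\omega^{(n)}\rangle=\sum_i|\langle x_i,z_n\rangle|\,|\omega_i^{(n)}|\ge0.$$
By (3),
$$X\omega^{(n)}=z_{n-1}-z_{n+1}+f_{n-1}+f_n.\tag{9}$$
Below, $I$ denotes a finite interval of integers greater than $n_1$. Taking the inner product of (9) with $z_n$ and telescoping gives
$$\sum_{n\in I}Q_n\le2R^2+2R\phi|I|.\tag{10}$$

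**Claim 1.** *There is an integer $M_0$ with the following property. Suppose $\phi|I|\le1$, and there is a vector $\zeta$ such that $s_i^{(n)}=\operatorname{sign}\langle x_i,\zeta\rangle$ whenever $n\in I$ and $\omega_i^{(n)}\ne0$. Then $I$ contains at most $M_0$ irregular times.*

Let $\pi_i=\operatorname{sign}\langle x_i,\zeta\rangle$. Suppose $\pi_i=0$ and $\omega_i^{(n)}\neq0$ for some $n\in I$. Then $s_i^{(n)}=0$. This coordinate of $s$ stays zero for the rest of $I$, because its next nonzero value would violate the hypothesis. So such a coordinate has at most one nonzero $\omega_i^{(n)}$ in $I$, of absolute value one.

If $\pi_i\ne0$, every nonzero $\omega_i^{(n)}$ in $I$ equals $\pi_i$ or $2\pi_i$. Define $v_i=\sum_{n\in I}\omega_i^{(n)}$ for these coordinates, and $v_i=0$ for the others. The number of irregular times is at most $d+\|v\|_1$. Summing (9) gives $\|Xv\|\le4R+2+A$.

The vector $v$ lies in the closed cone $K_\pi=\{v':|v'_i|=\pi_iv'_i\text{ for all }i\}$. Every nonzero $v'\in K_\pi$ has $\langle\zeta,Xv'\rangle>0$, so $K_\pi\cap\ker X=\{0\}$. By compactness, $\|v'\|_1\le C_\pi\|Xv'\|$ on $K_\pi$, where $C_\pi$ depends only on $\pi$ and $X$. There are finitely many sign vectors $\pi$, which proves the claim.

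**Claim 2.** *Let $M=(2d+1)M_0+1$. There is $\gamma\in(0,1]$ such that, if $\phi|I|\le\gamma$ and $I$ contains exactly $M$ irregular times, then $\sum_{n\in I}Q_n\ge\gamma$.*

Let $m=\min I$. For $n\in I$ write
$$z_n=z_m-Xk_n+F_n,\qquad k_n=\sum_{j=m}^{n-1}s^{(j)},\qquad F_n=\sum_{j=m}^{n-1}f_j.$$
Grouping consecutive terms in pairs shows that $k_n\in\mathbb Z^d$ satisfies $\|k_n\|_\infty\le2M+1$. Consider the following linear system in $\zeta$:
$$\langle x_i,\zeta-Xk_n\rangle=0\quad\text{for all }(n,i)\text{ with }n\in I,\ \omega_i^{(n)}\ne0.\tag{11}$$
Only finitely many sets of equations can arise in this way, whatever the trajectory and the length of $I$.

Suppose (11) has a solution $\zeta^*$, and put $\zeta_n=z_m-\zeta^*+F_n$. Then $\langle x_i,z_n\rangle=\langle x_i,\zeta_n\rangle$ whenever $\omega_i^{(n)}\ne0$. Each sequence $\langle x_i,\zeta_n\rangle$ is monotone in $n$, so its sign changes at most twice. Hence $I$ splits into at most $2d+1$ intervals on which $\operatorname{sign}(X^{\mathsf T}\zeta_n)$ is constant. Claim 1 applies to each of them and gives fewer than $M$ irregular times in total, a contradiction.

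So (11) has no solution. The vectors of left-hand sides of an inconsistent system form an affine subspace that misses zero. As there are finitely many systems, there is a constant $\gamma_0>0$ such that, for every $\zeta$, some left-hand side in (11) has absolute value at least $\gamma_0$. Taking $\zeta=z_m$, we find $(n,i)$ with $\omega_i^{(n)}\ne0$ and
$$Q_n\ge|\langle x_i,z_n\rangle|\ge\gamma_0-A\gamma.$$
The choice $\gamma=\min\{1,\gamma_0/(1+A)\}$ proves the claim.

**Conclusion.** By Claim 2 and (10), an interval with $\phi|I|\le\gamma$ contains at most
$$M_1:=M\big(1+(2R^2+2R)/\gamma\big)$$
irregular times.

In case (a), $\phi=0$, so some $n$ with $n_1<n\le n_1+M_1+1$ is not irregular. Then $\theta^{(n+1)}=\theta^{(n-1)}$. The iteration is memoryless, so it repeats with period two from that point on. It has taken at most $CS/h$ steps by then, which gives the bound on the norm.

In case (b), choose $c_0$ so small that $\phi\le\gamma$. Divide time into blocks of length $\ell=\lfloor\gamma/\phi\rfloor\ge\gamma/(2\phi)$, counting backward from $n$. Using $(1-e^{-x})^{-1}\le1+1/x$, we obtain
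$$
h\sum_{k=1}^n\alpha^{n-k}\|\omega^{(k)}\|_\infty\le2hn_1+\frac{2hM_1}{1-\alpha^\ell}\le2hn_1+2M_1\Big(h+\frac1{\lambda\ell}\Big)\le CS.
$$
The result now follows from the identity
$$
(1+\alpha)\theta^{(n)}-hs^{(n)}=\theta^{(n+1)}+\theta^{(n)}=\alpha^n(\theta^{(1)}+\theta^{(0)})-h\sum_{k=1}^n\alpha^{n-k}\omega^{(k)}.\qquad∎
$$

## Appendix C. Proof of Theorem 3.3

### C.1 The Design Matrices

We use the objects of Section 2. Extend $q_n$ periodically to all integers and put $\hat q_j=\sum_{k\ge0}\kappa_kq_{j-k}$.

**Lemma C.1.** *There are $b_0,\dots,b_{p-1}\in V$ such that $\Gamma(r)=\sum_l|\langle b_l,r\rangle|$ is a norm on $V$ and*
$$\sum_{j=0}^{p-1}\big[\Gamma(\hat q_j+r)-\Gamma(\hat q_j)\big]\ge\Gamma(r)\qquad(r\in V).\tag{12}$$

*Proof.* Let $\Pi e_i=e_{i+1}$, so that $\hat q_{j+1}=\Pi\hat q_j$. Letting $n\to\infty$ along a residue class in Lemma 2.1 gives $\operatorname{sign}\langle a_i,\hat q_j\rangle=\sigma_i^{(j)}$. Since $\sigma^{(0)}\ne\pm\sigma^{(1)}$ for $p\ge3$, the vectors $\hat q_0$ and $\hat q_1$ are linearly independent. The hyperplane $H=V\cap\hat q_0^\perp$ of $V$ is therefore not $\Pi$-invariant.

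The cyclic shifts of $b\in V$ span $V$ exactly when none of its discrete Fourier coefficients at frequencies $1,\dots,p-1$ vanishes. The vanishing of one such coefficient defines a proper $\Pi$-invariant subspace of $V$. This subspace cannot contain $H$, since it would then equal $H$. A real vector space is not a finite union of proper subspaces, so some $b_0\in H$ has shifts $b_l=\Pi^lb_0$ that span $V$. Thus $\Gamma$ is a norm, and $\langle b_j,\hat q_j\rangle=0$ for every $j$.

For reals $x,x'$ we have $|x+x'|-|x|\ge\operatorname{sign}(x)x'$, and the left side equals $|x'|$ if $x=0$. The left side of (12) is therefore at least $\langle g,r\rangle+\Gamma(r)$, where
$$g=\sum_{j,l}\operatorname{sign}(\langle b_l,\hat q_j\rangle)\,b_l.$$
Since $g\in V$ and $\Pi g=g$, we have $g=0$. ∎

A direct calculation gives $q_0=\sum_{i=0}^{p-1}\frac{2i-p+1}{p}a_i$, with all coefficients in $(-1,1)$. We can therefore fix a small admissible $\delta$ and numbers $\eta_i\in(-1,1)$ such that
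$$q_0+\delta=\sum_i\eta_ia_i.\tag{13}$$

Identify $\mathbb R^{p+1}$ isometrically with $V\times\mathbb R\times\mathbb R$, and write $z=(r,u,t)$, with $t$ the last coordinate. For a small $\mu>0$, consider the following columns, where $\iota,\iota'\in\{\pm1\}$ and $0\le i,l\le p-1$.

| Name | Column | Number |
|---|---|---|
| motor | $\frac{1+\iota\eta_i}{4}\,(a_i,\ \iota\mu,\ \iota'\mu^5)$ | $4p$ |
| trigger | $\frac12\,(0,\ 1,\ \iota'\mu^5)$ | $2$ |
| control | $(\mu^3b_l,\ 0,\ 0)$ | $p$ |
| oscillator | $(0,\ \mu^2,\ \mu^{20})$ | $1$ |
| timer | $(0,\ 0,\ \mu^4)$ | $1$ |

Set $\nu=\mu^{25}$. Let $\mathcal X$ consist of the matrices whose columns are at distance less than $\nu$ from these, with the motor columns listed first.

In this appendix, the constants in $O(\cdot)$ and the constants $c,c_1,C_1>0$ depend only on $p$, the weights, and the choices of $b_l,\delta,\eta_i$. We take $\mu$ sufficiently small in terms of these and $\chi$. Put $J=\lceil1/\mu\rceil$. A quantity that is exponentially small in $J$ is smaller than any fixed power of $\mu$.

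The control, oscillator and timer columns give $\|X^{\mathsf T}z\|_1\ge c\mu^4\|z\|$, so $X$ has full row rank. By (7), $\|z_0\|\ge\mu^{-25}$, and Lemma E.2 applies with $A=O(1)$ and $R=O(\mu^{-4})$. Consequently, $\|f_n\|\le\mu^{25}$ and
$$
z_{n+1}-z_n=O(1),\qquad\bar z_n-z_n=O(1),\qquad\|z_{n+1}\|\le\max\{\|z_n\|-c\mu^4,R\}.\tag{14}
$$

Let $X_*$ have the columns $x_i^*$ of the table, except that the entry $\mu^{20}$ is replaced by zero. (That entry is used only once, to exclude a long run of zero signs.) Then $\|x_i-x_i^*\|\le2\mu^{20}$, so
$$
z_{n+1}=z_n-X_*s^{(n)}+O(\mu^{20}),\qquad 
s_i^{(n)}\langle x_i^*,\bar z_n\rangle\ge|\langle x_i^*,\bar z_n\rangle|-4\mu^{20}\|\bar z_n\|.\tag{15}
$$
In particular, $|t_{n+1}-t_n|\le2\mu^4$. By the symmetry $(\theta,y)\mapsto(-\theta,-y)$, we may assume $t_0\ge\chi\|z_0\|$.

### C.2 The Residual Approaches the Timer Axis

Write $w=(r,u)$. The motor and trigger columns come in pairs that differ only in $\iota'$. Applying $|x+x'|+|x-x'|\ge2|x'|$ to each pair gives
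$$\|X_*^{\mathsf T}(w,t)\|_1-\|X_*^{\mathsf T}(0,t)\|_1\ge\mu^3\Gamma(r)+\mu^2|u|\ge c\mu^3\|w\|.$$
By (15) and $|s_i^{(n)}|\le1$,
$$\langle X_*s^{(n)},(\bar w_n,0)\rangle\ge\|X_*^{\mathsf T}\bar z_n\|_1-\|X_*^{\mathsf T}(0,\bar t_n)\|_1-O(\mu^{20}\|\bar z_n\|).$$
Using (14) and absorbing terms of order $\mu^{20}\|w_n\|$, we get
$$\langle w_n-w_{n+1},w_n\rangle\ge c\mu^3\|w_n\|-O(1+\mu^{20}|t_n|).$$
Lemma E.1 now yields
$$\|w_{n+1}\|\le\max\big\{\|w_n\|-c_1\mu^3,\ C_1\mu^{-3}(1+\mu^{20}|t_n|)\big\}.$$
The quantity $R_n=C_1\mu^{-3}(2+\mu^{20}|t_n|)$ changes by $O(\mu^{21})$ per step. Therefore
$$\|w_{n+1}\|-R_{n+1}\le\max\{\|w_n\|-R_n-c_1\mu^3/2,\ 0\}.$$
It follows that $\|w_n\|\le R_n$ for all $n\ge n'$, where $n'=O(\mu^{-3}\|z_0\|)$. Up to time $n'$, the coordinate $t_n$ changes by $O(\mu\|z_0\|)$, so it stays above $\chi\|z_0\|/2>2\mu^{-9}$.

Let $n_1$ be the first time at which $t_n\le2\mu^{-9}$. Then $n_1>n'$, and (14) gives $n_1=O(\mu^{-4}\|z_0\|)$. We have $\|z_{n_1}\|\le3\mu^{-9}$, and this bound persists by (14). Hence, for all $n\ge n_1$,
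$$
w_n,\bar w_n=O(\mu^{-3}),\qquad\langle x_i,\bar z_n\rangle=\langle x_i^*,\bar z_n\rangle+O(\mu^{11}).\tag{16}
$$

Let $v_n=\sum_ls_{\mathrm{ctrl},l}^{(n)}b_l$, where $s_{\mathrm{ctrl},l}^{(n)}$ are the signs of the control columns. From (15), for $n\ge n_1$ and every $r'\in V$,
$$\langle v_n,\bar r_n-r'\rangle\ge\Gamma(\bar r_n)-\Gamma(r')-O(\mu^8).\tag{17}$$

### C.3 The Initial Condition Is Erased

Call a step $n\ge n_1$ *idle* if $t_n\ge\mu^{-5/2}$ and each motor and trigger column has sign equal to its label $\iota'$. In an idle step the timer has sign $+1$, and the paired columns cancel in their first two components. Thus
$$
\begin{aligned}
r_{n+1}&=r_n-\mu^3v_n+O(\mu^{20}),\\
u_{n+1}&=u_n-\mu^2s^{(n)}_{\mathrm{osc}}+O(\mu^{20}),\\
t_{n+1}&=t_n-\mu^4+O(\mu^5).
\end{aligned}\tag{18}
$$

Let $n_2$ be the first step $n\ge n_1$ that is not idle. The last line of (18) gives $n_2-n_1=O(\mu^{-13})$. As long as $t_n\ge\mu^{-9}$, the term $\mu^5\bar t_n\ge\mu^{-4}/2$ dominates $\bar w_n$ by (16), so the step is idle. Hence $n_2-n_1\ge\mu^{-13}/3$.

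For $n_1+J\le n\le n_2$, Lemma E.3(a) and (18) give $\bar r_n-r_n=O(\mu^3)$ and $\bar u_n-u_n=O(\mu^2)$. Use (17) with $r'=0$, and (15) for the oscillator. For $n_1+J\le n<n_2$, this gives
$$
\langle r_n-r_{n+1},r_n\rangle\ge\mu^3\Gamma(r_n)-O(\mu^6),\qquad
(u_n-u_{n+1})u_n\ge\mu^2|u_n|-O(\mu^4).
$$
By Lemma E.1, $r_n$ and $u_n$ reach sizes $O(\mu^3)$ and $O(\mu^2)$ within $O(\mu^{-6})$ steps, and keep these sizes through time $n_2$. In particular,
$$r_n,\bar r_n=O(\mu^3),\qquad u_n,\bar u_n=O(\mu^2)\qquad(n_2-3J\le n\le n_2).\tag{19}$$

### C.4 The Trigger Starts the Ring

Since step $n_2-1$ is idle, $\mu^5\bar t_{n_2}\ge\mu^{5/2}/2$. This dominates $\langle a_i,\bar r_{n_2}\rangle+\iota\mu\bar u_{n_2}=O(\mu^3)$. The motor columns therefore still have signs $\iota'$ at step $n_2$.

Let $s_+,s_-$ be the trigger signs at that step. We claim that
$$(s_+,s_-)\ne(1,-1).\tag{20}$$

Suppose otherwise. Since step $n_2$ is not idle, $t_{n_2}<\mu^{-5/2}$. Throughout $[n_2-3J,n_2]$ the trigger signs are $(1,-1)$, so on this interval
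$$|\bar u_n|\le\mu^5\bar t_n+O(\mu^{11})=O(\mu^{5/2}).$$
Lemma E.3(b) gives $u_n=O(\mu^{5/2})$ on $[n_2-2J,n_2]$. By (18), this forces $s_{\mathrm{osc}}^{(n)}=0$ on $[n_2-2J,n_2-1]$.

Put $\xi_n=\langle x_{\mathrm{osc}},z_n\rangle$, using the actual oscillator column of $X$. Then $\bar\xi_n=0$ on the last interval. By Lemma E.3(b), $\xi_{n_2-2}$ and $\xi_{n_2-1}$ are exponentially small in $J$. On the other hand, in an idle step with $s^{(n)}_{\mathrm{osc}}=0$,
$$z_{n+1}-z_n=\big(O(\mu^3),\ O(\mu^{25}),\ -\mu^4+O(\mu^5)\big).$$
Since $x_{\mathrm{osc}}=(0,\mu^2,\mu^{20})+O(\mu^{25})$, we get $\xi_{n+1}-\xi_n=-\mu^{24}+O(\mu^{25})$. For $n=n_2-2$ this is a contradiction, which proves (20).

The argument of $s_+$ exceeds that of $s_-$ by $\mu^5\bar t_{n_2}+O(\mu^{11})>0$. By (20), the two arguments are both nonnegative or both nonpositive, and they are not both zero. Hence
$$|s_++s_-|\ge1,\qquad\mu^5\bar t_{n_2}\le|\bar u_{n_2}|+O(\mu^{11})=O(\mu^2).$$
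Consequently,
$$t_{n_2},t_{n_2+1}=O(\mu^{-3}),\qquad r_{n_2+1},\bar r_{n_2+1}=O(\mu^3),\qquad\tfrac13\le|u_{n_2+1}|\le2.$$

The earlier values $u_{n_2+1-k}$ are $O(\mu^2)$ for $1\le k\le J$, and $O(k)$ for larger $k$. Thus $|\bar u_{n_2+1}|\ge\kappa_0/4$. At step $n_2+1$, the term $\iota\mu\bar u_{n_2+1}$ therefore determines every motor sign, since the other terms are $O(\mu^2)$. Put $\varsigma=-\operatorname{sign}(\bar u_{n_2+1})$ and $n_0=n_2+2$. By (13),
$$
r_{n_0}=\varsigma\sum_{i,\iota,\iota'}\iota\,\frac{1+\iota\eta_i}4\,a_i+O(\mu^3)=\varsigma(q_0+\delta)+O(\mu^3).\tag{21}
$$

### C.5 The Ring Never Stops

By (14), $\|z_n\|=O(\mu^{-4})$ for $n\ge n_2$, so $\mu^5\bar t_n=O(\mu)$. Also,
$$u_{n+1}=u_n-\tfrac12(s_+^{(n)}+s_-^{(n)})+O(\mu).$$
Both trigger signs equal $\operatorname{sign}(u_n)$ whenever $|u_n|$ exceeds a constant, because $\bar u_n-u_n=O(1)$. Hence $u_n,\bar u_n=O(1)$ for all $n\ge n_2$. From this time on, the sign of each motor column with index $i$ is
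$$\operatorname{sign}\big(\langle a_i,\bar r_n\rangle+O(\mu)\big).\tag{22}$$

We show that this sign equals $\varsigma\sigma_i^{(j)}$ at step $n_0+j$, for every $j\ge0$. The sign of $t_n$ is no longer used, so by symmetry we may take $\varsigma=1$. Define $\delta^{(j)}=r_{n_0+j}-q_j$. By (16), $\delta^{(j)}=O(\mu^{-3})$.

The values $r_{n_0-k}$ are $O(\mu^3)$ for $1\le k\le J$, and $O(k)$ for larger $k$. Moreover, $1-W_{n_0+j}$ is exponentially small in $J$. Therefore, uniformly in $j\ge0$,
$$\bar r_{n_0+j}=\sum_{k=0}^j\kappa_k\big(q_{j-k}+\delta^{(j-k)}\big)+O(\mu^3).\tag{23}$$

Suppose the motor signs are as claimed at all steps $n_0+m$ with $0\le m<j$. For each $i$, the four motor weights $(1+\iota\eta_i)/4$ sum to one. So (5) and (15) give
$$\delta^{(m+1)}=\delta^{(m)}-\mu^3v_{n_0+m}+O(\mu^{20})\qquad(0\le m<j).\tag{24}$$
Together with (21), this implies
$$\delta^{(m)}=\delta+O(\mu^2)\qquad(0\le m\le\min\{j,J+p\}).\tag{25}$$
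For $J\le m\le j$, equations (23) and (24) give
$$\bar r_{n_0+m}=\hat q_m+\delta^{(m)}+O(\mu^3).$$

Now let $J\le m\le j-p$. For $0\le l<p$, apply (17) at time $n_0+m+l$ with $r'=\hat q_{m+l}$. Since $\delta^{(m+l)}=\delta^{(m)}+O(\mu^3)$,
$$\langle v_{n_0+m+l},\delta^{(m)}\rangle\ge\Gamma(\hat q_{m+l}+\delta^{(m)})-\Gamma(\hat q_{m+l})-O(\mu^3).$$
Summing over $l$ and using (12) and (24), we obtain
$$\langle\delta^{(m)}-\delta^{(m+p)},\delta^{(m)}\rangle\ge\mu^3\Gamma(\delta^{(m)})-O(\mu^6).$$
Lemma E.1 gives $\|\delta^{(m+p)}\|\le\max\{\|\delta^{(m)}\|,O(\mu^3)\}$. With (25), this shows that $\|\delta^{(m)}\|\le\Delta$ for all $0\le m\le j$. None of the constants depends on $j$.

Outside the exceptional case of Lemma 2.1, equation (23) now yields
$$\sigma_i^{(j)}\langle a_i,\bar r_{n_0+j}\rangle\ge(2-\sqrt2)\Delta-O(\mu^3).$$
In the exceptional case $j<i\le p-2$, equations (23) and (25) yield
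$$\sigma_i^{(j)}\langle a_i,\bar r_{n_0+j}\rangle\ge\kappa_0\langle a_i,\delta\rangle-O(\mu^2).$$
Both lower bounds exceed a positive constant for small $\mu$. By (22), the motor signs at step $n_0+j$ are $\sigma_i^{(j)}$, which completes the induction.

### C.6 Conclusion

Fix $\mu$, and let $C$ depend on it from now on. We have $n_0\le C\|z_0\|=CE/h$, and $\|z_n\|\le C$ for $n\ge n_0$. This proves the bound on the residual.

Let $i$ now index a motor coordinate of $\theta$. After time $n_0$, the sequence $s_i^{(k)}$ has period $p$ and mean $\varsigma(1-2/p)$. The sum of $s_i^{(k)}-\varsigma(1-2/p)$ over any interval is thus at most $2n_0+2p$ in absolute value. The weights $\alpha^{n-1-k}$ are nondecreasing in $k$ and at most one, so summation by parts gives
$$h\Big|\sum_{k=0}^{n-1}\alpha^{n-1-k}\Big(s_i^{(k)}-\varsigma\Big(1-\frac2p\Big)\Big)\Big|\le h(2n_0+2p)\le CE.$$
By (1), this is (8). ∎

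## Appendix D. Proof of Proposition 5.1

If $\lambda S$ is small enough, Lemma E.2 applies to both algorithms. Let $\tilde z_n$ and $\tilde s^{(n)}$ belong to sign descent, and put $\psi_n=z_n-\tilde z_n$. Then $\psi_0=0$ and
$$\psi_{n+1}=\alpha\psi_n-X(s^{(n)}-\tilde s^{(n)}).$$
Monotonicity of the sign gives $\langle X(s^{(n)}-\tilde s^{(n)}),\bar z_n-\tilde z_n\rangle\ge0$. Since $\|\bar z_n-z_n\|\le2A\tau$, it follows that
$$\|\psi_{n+1}\|^2\le\|\psi_n\|^2+8A^2\tau+4A^2,$$
and hence $\|\psi_n\|\le C\sqrt n$. After $CS/h$ steps, both $z_n$ and $\tilde z_n$ are bounded by a constant. As $S\ge h$, we obtain $\|\psi_n\|\le C\sqrt{S/h}$ for all $n$. Multiplying by $h$ finishes the proof. ∎

## Appendix E. Auxiliary Results

**Lemma E.1.** *Let $A,c>0$ and $B\ge0$. If $\|v\|\le A$ and $\langle v,w\rangle\ge c\|w\|-B$, then*
$$\|w-v\|\le\max\Big\{\|w\|-\frac c2,\ A+\frac{2B+A^2}c\Big\}.$$

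*Proof.* If $\|w\|<(2B+A^2)/c$, use the triangle inequality. Otherwise $0\le\|w-v\|^2\le\|w\|^2-c\|w\|$. This implies $\|w\|\ge c$ and $\|w-v\|\le\|w\|-c/2$. ∎

**Lemma E.2 (Decay of the residual).** *Suppose $\kappa_0>0$ and $\tau:=\kappa_0^{-1}\sum_kk\kappa_k<\infty$. Let $A=\sum_i\|x_i\|$, and let $c_X>0$ satisfy $\|X^{\mathsf T}z\|_1\ge c_X\|z\|$ on the range of $X$. Put $R=2A+(16\tau+8)A^2/c_X$. If*
$$\lambda\big(\|y\|+h\max\{\|z_0\|,R\}\big)\le c_X/2,$$
*then for all $n\ge0$,*
$$\|z_{n+1}-z_n\|\le2A,\qquad\|\bar z_n-z_n\|\le2A\tau,\qquad\|z_{n+1}\|\le\max\{\|z_n\|-c_X/4,\ R\}.$$

*Proof.* Assume the conclusions at all times before $n$. Then $\|z_n\|\le\max\{\|z_0\|,R\}$, so $\|f_n\|\le c_X/2\le A$. This gives the first inequality. The second follows from $\|z_{n-k}-z_n\|\le2Ak$ and $W_n\ge\kappa_0$. Finally,
$$\langle Xs^{(n)},z_n\rangle\ge\|X^{\mathsf T}z_n\|_1-2A\|\bar z_n-z_n\|\ge c_X\|z_n\|-4A^2\tau.$$
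Apply Lemma E.1 to $w=z_n$ and $v=Xs^{(n)}-f_n$, with $2A$, $c_X/2$ and $4A^2\tau$ in place of $A$, $c$ and $B$. ∎

**Lemma E.3 (Averaging and its inverse).** *Under Assumption 3.1 there are $C$ and $\beta'\in(0,1)$, depending only on the weights, with the following property. If $\|\xi_{m+1}-\xi_m\|\le A$ for all $m\ge0$, and $1\le J\le n$, then*

*(a)* $\displaystyle\|\bar\xi_n-\xi_n\|\le C\max_{n-J\le m<n}\|\xi_{m+1}-\xi_m\|+CA(\beta')^J$,

*(b)* $\displaystyle\|\xi_n\|\le C\max_{n-J\le m\le n}\|\bar\xi_m\|+CA(\beta')^J$.

*Proof.* For (a), split $\bar\xi_n-\xi_n=W_n^{-1}\sum_k\kappa_k(\xi_{n-k}-\xi_n)$ at $k=J$, and bound each difference by the sum of its $k$ increments.

For (b), we use the classical Eneström–Kakeya argument. The function $G(x)=\sum_k\kappa_kx^k$ is analytic for $|x|<1/\beta$, and
$$(1-x)G(x)=\kappa_0-\sum_{k\ge1}(\kappa_{k-1}-\kappa_k)x^k.$$
The coefficients in the last sum are nonnegative, add up to $\kappa_0$, and the first is positive. So the right side vanishes in the closed unit disc only at $x=1$. Since $G(1)=1$, the function $G$ has no zero in this disc. The Taylor coefficients $\kappa_k'$ of $1/G$ therefore decay exponentially. Inverting the convolution gives
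$$\xi_n=\sum_{k=0}^n\kappa_k'W_{n-k}\bar\xi_{n-k}.$$
Split this sum at $k=J$. For $k>J$, use $\|\bar\xi_{n-k}\|\le\|\bar\xi_n\|+(k+2\tau)A$, with $\tau$ as in Lemma E.2. ∎
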